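# LCBM: Minimax-Optimal Nomination for Federated Configuration Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to tune a federated system is to let each of $N$ clients nominate $K$ configurations from its own $n$ observations, and then to re-evaluate the nominees at all clients. We determine, up to universal constants, the best accuracy that this approach can reach when $n$ is large relative to $N$. For configuration families of VC dimension $d$ and client heterogeneity $\zeta$ in Hellinger distance, the minimax regret is

$$\Big(\sqrt{d/n}+\zeta\Big)(NK)^{-1/(2d)}+\zeta^2+\sqrt{d/(nN)}.$$

Nominating the $K$ locally best configurations is far from optimal. We find its exact worst-case rate, which improves only logarithmically with $N$ and not at all with $K$, and show that it pays $\zeta$ instead of $\zeta^2$. The optimal rule nominates the winners of randomly chosen cells of a data-dependent partition. We also show that no interactive protocol has a better exponent. For fixed $d$, matching centralized accuracy takes $N^{d+o(1)}$ bits in the worst case, and two rounds suffice.

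## 1 INTRODUCTION

**Motivation.** Choosing an algorithm and its hyperparameters (HPs) in federated learning (FL) is costly because every candidate must be scored across the clients. The FLASH framework of Alam et al. [2023] limits this cost by letting clients search separately. In its Local K-Best Model (LKBM), each client reports its $K$ best configurations, and all clients then re-evaluate the union of these lists.

The analysis of LKBM in that work covers $K=1$ and bounds the error by the dissimilarity between clients. It does not say what longer lists or more clients achieve. Alam et al. also observe that spreading a dataset over more clients weakens each local search but supplies more nominees, and they leave open which effect prevails. Behind this lies a more basic question: how close can separate local searches come to a centralized search, and what should a client nominate to get there?

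**LCBM overview.** Re-evaluation needs only one good nominee. Locally best configurations serve this goal poorly, since the global optimum may be beaten by some competitor at every client. Our rule, the *Local Cell-Best Model* (LCBM), makes configurations compete only against similar ones. A client partitions the search space into cells, picks a cell at random, and nominates its winner. Most nominees are poor. Inside the cell of the optimum, however, most of the sampling noise and most of the client's bias cancel.

**Summary of contributions.**

- We find the worst-case regret of LKBM with identically distributed clients. For fixed $d\ge2$ and large $n$, it has order $\log\log N/\sqrt{n\log N}$ for every $K$ (Theorem 1).
- We show that LCBM attains the rate in the abstract with the same messages as LKBM, and that no nomination rule does better (Theorems 2 and 3).
- We extend the exponent $1/(2d)$ to all communication protocols, with any number of rounds (Theorem 4).
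- We settle the effect of the number of clients in this model. With identically distributed clients, splitting a dataset is free exactly when $K$ is at least $N^{d-1}$, up to a factor $e^{O(d)}$.

## 2 RELATED WORK

**Configuration search in FL.** FLoRA [Zhou et al., 2022] and FLASH [Alam et al., 2023] aggregate local searches. Their guarantees have a first-order Wasserstein heterogeneity term and no matching lower bound. Our assumptions differ, so we analyze LKBM and LCBM in one common model. Other approaches use weight sharing [Khodak et al., 2021] or distributed grid search [Cachim et al., 2026].

**Distributed learning.** The closest rates are those of Salehkaleybar et al. [2021] and Sharifnassab et al. [2024]. The latter treats one-shot protocols for Lipschitz losses on a $d$-dimensional cube. With $B$ bits in total, it obtains $n^{-1/2}\max\{B^{-1/d},N^{-1/2}\}$ up to logarithms, using a fixed multi-resolution grid. In our setting losses are discontinuous, and the relevant geometry depends on the unknown distribution. Balcan et al. [2012] and Kane et al. [2019] study communication for classification with arbitrarily partitioned data. Our communication lower bound holds even for identically distributed clients.

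**Techniques.** Selecting among independent runs is the classical way to boost confidence [Haussler et al., 1991]. We ask how far it boosts accuracy. This is a question about lower tails, which Li and Shao [2004] study for Gaussian suprema. Our upper bounds use chaining, the packing bound of Haussler [1995] and the fast rates of Massart and Nédélec [2006]. The protocol in Theorem 4 borrows the multilevel idea of Giles [2008] and Salehkaleybar et al. [2021]. Its lower bound adapts hidden-coordinate arguments [Shamir, 2014, Braverman et al., 2016] and a sub-Gaussian argument of Han et al. [2018].

## 3 NOMINATION FORMULATION IN FL

Let $\Lambda$ be a finite set of configurations, of any size. As in data-driven algorithm design [Gupta and Roughgarden, 2017], configurations are scored on independent *trials*. Configuration $\lambda$ fails on the trials in a set $A_\lambda$, and the family $\{A_\lambda\}$ has VC dimension at most $d$, where $d\ge1$. A trial may be a labeled example presented to a classifier. It may also be a training set together with a validation example.

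Client $i\in\{1,\dots,N\}$ holds $n$ *search* trials and $n$ *hold-out* trials drawn from $P_i$. All trials are independent and $n$ is even. Put

$$P=\frac1N\sum_iP_i,\qquad L(\lambda)=P(A_\lambda),\qquad \lambda^\star\in\arg\min_\lambda L(\lambda).$$

The clients have *heterogeneity at most* $\zeta$ if $\int(\sqrt{dP_i}-\sqrt{dP})^2\le\zeta^2$ for all $i$.

Under a *nomination rule*, each client maps its search trials to $K$ configurations. It may use its index and shared randomness. The server outputs the nominee $\hat\lambda$ with the smallest loss on all $nN$ hold-out trials. The regret is

$$\mathrm{Reg}=\mathbb E\,L(\hat\lambda)-L(\lambda^\star).$$

LKBM is the rule that nominates the $K$ configurations with the smallest loss on the search trials, breaking ties arbitrarily.

This model isolates the search problem. The score of a configuration on a trial is fixed, so the difference between local and federated model training is outside its scope.

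## 4 LCBM FRAMEWORK

Let $\Delta(\lambda,\lambda')$ be the symmetric difference of $A_\lambda$ and $A_{\lambda'}$. For a sample $S$, let $\rho_S(\lambda,\lambda')$ be the fraction of $S$ in $\Delta(\lambda,\lambda')$. LCBM builds cells from one half of the search trials and selects within a cell using the other half.

**Algorithm 1** LCBM

1. Each client splits its search trials into halves $S,S'$ and repeats Steps 2–4 independently $K$ times.
2. Draw $j\ge1$ with probability $2^{-j}$ and set $G=\lceil NK/8^j\rceil$. The first nomination of client 1 uses $G=1$ instead.
3. Choose one of the $G$ cells of *Cells*$(S,G)$ uniformly at random.
4. Nominate its *winner*, the member with the smallest loss on $S'$. If the cell is empty, nominate anything.
5. Re-evaluate all nominees on the hold-out trials and output the best.

**Algorithm 2** Cells$(S,G)$

1. Let $T$ contain one configuration for each failure pattern on $S$. Set $r=\min\{1,60G^{-1/d}\}$ and $r_k=4^{-k}r$.
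2. Choose $T_0\subseteq T_1\subseteq\cdots\subseteq T$, with $T_k$ maximal subject to all pairwise $\rho_S$-distances exceeding $r_k$. Stop at the first $\kappa$ with $T_\kappa=T$.
3. Form a forest whose level $k$ is a copy of $T_k$. Link each node of level $k\ge1$ to a nearest node of level $k-1$. List the leaves in depth-first order.
4. If $r<1$, cut the list whenever the root changes. For each $k\ge1$, also cut it after the leaves of every $8^{dk}$-th node of level $k$. If $r=1$, make no cuts.
5. Output the pieces, padded with empty cells to a total of $G$.

Ties are broken in a fixed way. Lemma 5 shows that there are at most $G$ pieces. The cuts between roots give cells a small diameter. The other cuts limit their complexity at every finer scale, which saves a logarithmic factor. LCBM needs no knowledge of $\zeta$.

## 5 THEORETICAL ANALYSIS

This section states the results. Complete proofs follow in the Supplementary Material.

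**Preliminaries.** We write $M=NK$ and $V=\max\{d,\log N\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. All lower bounds use ordinary binary classification problems.

**Analysis of LKBM.**

**Theorem 1.** *For every $K\ge1$, LKBM satisfies the following.*

*(a) If $\zeta=0$ and $n\ge2V$, then*

$$\mathrm{Reg}\le C\,\frac{d\log(eV/d)}{\sqrt{nV}}.$$

*(b) If $d\ge2$ and $n\ge n_0(d,N)$, some instance with $\zeta=0$ has $\mathrm{Reg}\ge c\,d\log(eV/d)/\sqrt{nV}$.*

*(c) If $N\ge2$ and $0<\zeta\le1$, some instance with $d=1$ and heterogeneity at most $\zeta$ has $\mathrm{Reg}\ge\zeta/40$ for all large $n$.*

The sample of the luckiest client looks as if its distribution had been tilted toward $\lambda^\star$ by about $\sqrt{(\log N)/n}$. Part (b) shows that, in the worst case, LKBM gains nothing more from having many clients.

**Loss Optimality Analysis.** Define

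$$\Phi=\Big(\sqrt{\frac dn}+\zeta\Big)M^{-1/(2d)}+\zeta^2+\sqrt{\frac d{nN}}.$$

**Theorem 2.** *On every instance with heterogeneity at most $\zeta$, LCBM has*

$$\mathrm{Reg}\le C\Phi+Cd\log^2(2n)/n.$$

*In particular, $\mathrm{Reg}\le C\Phi$ when $n\ge dN\log^4(2n)$.*

**Theorem 3.** *Let $n\ge dN$, $d\ge2$, $N\ge4$, $K\le2^N$ and $0\le\zeta\le1$. There is a family of VC dimension at most $d$ on which every nomination rule has $\mathrm{Reg}\ge c\Phi$ for some clients with heterogeneity at most $\zeta$. When $\zeta=0$, only the condition $n\ge dN$ is needed.*

Theorem 2 extends to $[0,1]$-valued losses of pseudo-dimension $d$. Attach an independent uniform threshold to each trial, and declare failure when the loss exceeds it.

**Communication Cost Analysis.** One might hope to do better by sending loss surfaces, votes or adaptively chosen queries. A *$B$-bit protocol* lets the parties write at most $B$ bits in total on a shared board, in any number of rounds and with shared randomness. The output configuration is determined by the board and that randomness.

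**Theorem 4.** *Let $\zeta=0$.*

*(a) Suppose $n\ge dN\log^4(2n)$. For every integer $1\le G\le N^d$, there is a two-round protocol that uses $O\big(G\log^4(2G)\log(n|\Lambda|)\big)$ bits and has*

$$\mathrm{Reg}\le C\sqrt{d/n}\;G^{-1/(2d)}.$$

*(b) Suppose $B\ge1$ and $n\ge C^dB^2\log(2N)$. There is a family of VC dimension at most $d$ and size at most $C^dB$ on which every $B$-bit protocol has, for some distribution,*

$$\mathrm{Reg}\ge c\sqrt{d/V}\,\sqrt{d/n}\;B^{-1/(2d)}.$$

## 6 COMPARISON OF THE RULES

**Impact of the number of clients.** Fix the total search sample $m=nN$ and let $\zeta=0$. Within the ranges of Theorems 1–3, the worst-case regrets have the following orders.

| Method | Regret divided by $\sqrt{d/m}$ |
|---|---|
| Centralized search | $1$ |
| LKBM, any $K$ ($d\ge2$) | $\sqrt{Nd/V}\,\log(eV/d)$ |
| LCBM, and the best nomination rule | $1+(N^{d-1}/K)^{1/(2d)}$ |

Under LKBM, the loss of local data outweighs the extra nominees as $N$ grows. Under LCBM, the two effects balance at $K=N^{d-1}$. For $d=1$, one nomination per client matches centralized search.

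**Impact of heterogeneity.** Even with unlimited data and long lists, LKBM can lose order $\zeta$. LCBM loses only order $\zeta^2$ once $M\ge\zeta^{-2d}$. This remaining loss is unavoidable because a client may never see a region of global mass of order $\zeta^2$.

**Impact of interaction.** Fix $d$, and let $n$ and $|\Lambda|$ be sufficiently large polynomials in $N$. By Theorem 4, regret $O(1/\sqrt{nN})$ requires $\Omega((N/\log N)^d)$ bits in the worst case. Two rounds achieve it with $N^d\,\mathrm{polylog}\,N$ bits.

## 7 CONCLUSION

We determined the minimax regret of local nomination followed by global re-evaluation. The optimal rule nominates winners of random cells, and general protocols cannot improve its exponent. These guarantees concern statistics and communication. We do not bound local computation, and we have not evaluated LCBM empirically. An efficient implementation and the logarithmic gaps in Theorem 4 remain open.

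# SUPPLEMENTARY MATERIAL

## A STANDARD FACTS

Below, $\hat Q$ is the empirical measure of $m$ independent trials from $Q$.

**(F1)** For $0<r\le1$, a set of configurations with pairwise $Q(\Delta)>r$ has at most $(30/r)^d$ members [Haussler, 1995].

**(F2)** $\mathbb E\max_\lambda|\hat Q(A_\lambda)-Q(A_\lambda)|\le C\sqrt{d/m}$ [Boucheron et al., 2005, Section 3]. The same symmetrization proof covers independent trials whose average law is $Q$.

**(F3)** The variable $U=\max_{\lambda,\lambda'}(Q-2\hat Q)(\Delta(\lambda,\lambda'))\ge0$ has $\mathbb EU\le Cd\log(2m)/m$. This follows from the relative VC inequality [Boucheron et al., 2005, Section 5], which gives $\Pr(U>t)\le4(2m+1)^{2d}e^{-mt/4}$.

**(F4)** Suppose $0<h\le1$ and $Q(A_\lambda)-Q(A_{\lambda^\star})\ge hQ(\Delta(\lambda,\lambda^\star))$ for all $\lambda$. Then every empirical minimizer has expected excess $Q$-loss at most $Cd(1+\log_+(mh^2/d))/(mh)$. This is Theorem 2 of Massart and Nédélec [2006], with the VC entropy estimate used for their Corollary 3.

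**(F5)** For $s$ functions $f$ with $|f|\le1$ and $Qf^2\le w$, Bernstein's inequality gives

$$\mathbb E\max_f|(\hat Q-Q)f|\le C\sqrt{w\log(2s)/m}+C\log(2s)/m.$$

**(F6)** Let $y$ be uniform on $\{\pm1\}^m$, and let $y^t$ be $y$ with coordinate $t$ flipped. If $\sum_t(F(y)-F(y^t))^2\le w$ everywhere, then $\log\mathbb Ee^{F-\mathbb EF}\le w/4$ [Boucheron et al., 2013, Section 5.2].

**(F7)** For $m\ge d$, some classification family of VC dimension $d$ forces worst-case expected excess loss at least $c\sqrt{d/m}$ on every learner with $m$ examples [Anthony and Bartlett, 1999, Chapter 5].

**The hyperplane family.** Let $q\ge2$ be a power of two. The $d$-dimensional projective space over $\mathbb F_q$ has $J=(q^{d+1}-1)/(q-1)\in[q^d,2q^d]$ points and $J$ hyperplanes. Under the uniform measure, a hyperplane and the intersection of two distinct hyperplanes have masses

$$\alpha=\frac{q^d-1}{q^{d+1}-1},\qquad\beta=\frac{q^{d-1}-1}{q^{d+1}-1}.$$

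Direct calculation gives

$$\sqrt\beta\le\alpha\le1/q,\qquad\alpha-\beta=q^{d-1}/J\ge1/(2q).\tag{1}$$

Identify a set with the classifier that predicts $+1$ exactly on it. The hyperplanes together with $\emptyset$ have VC dimension at most $d$. Indeed, $d+1$ points on one hyperplane are linearly dependent, so one of them lies on every hyperplane that contains the others.

## B PROOF OF THEOREM 1

**Part (a).** By (F2), re-evaluation adds at most $C\sqrt{d/(nN)}\le Cd/\sqrt{nV}$. It remains to bound the excess loss of the best nominee. If $\log N<2d$, apply (F2) to one client.

Otherwise put $\theta=\sqrt{(\log N)/(2n)}\le1/2$ and $p=P(A_{\lambda^\star})$. Define $Q$ by

$$\frac{dQ}{dP}=\frac{1-\theta\mathbf 1_{A_{\lambda^\star}}}{1-\theta p}.$$

For any $\lambda$, let $a=P(A_\lambda\setminus A_{\lambda^\star})$ and $b=P(A_{\lambda^\star}\setminus A_\lambda)$, so that $a\ge b$. Then

$$Q(A_\lambda)-Q(A_{\lambda^\star})=\frac{a-b+\theta b}{1-\theta p}\ge\max\Big\{a-b,\ \frac\theta2Q(\Delta(\lambda,\lambda^\star))\Big\}.$$

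Let $E$ be the event that every empirical minimizer of a sample of size $n$ has excess $P$-loss at most $\varepsilon=Cd\log(eV/d)/\sqrt{nV}$. By (F4), applied to the worst minimizer, and Markov's inequality, $Q^n(E)\ge1/2$. Also

$$\mathbb E_P(dQ/dP)^2=1+\frac{\theta^2p(1-p)}{(1-\theta p)^2}\le1+\theta^2.$$

Cauchy–Schwarz now gives $P^n(E)\ge e^{-n\theta^2}/4=1/(4\sqrt N)$.

So $E$ fails at all of the clients $2,\dots,N$ with probability at most $e^{-\sqrt N/8}$. In that case use the first nominee of client 1, which is independent of this event. The best nominee has expected excess loss at most $\varepsilon+C\sqrt{d/n}\,e^{-\sqrt N/8}\le C\varepsilon$.

**Part (b).** Take the hyperplanes and $\emptyset$, each in $K$ copies. Such copies arise whenever one HP is irrelevant. Let $x$ be uniform and $\mathbb E[y\mid x]=-2\sqrt{V/n}$. Then $\emptyset$ is optimal, and every hyperplane has excess loss $2\alpha\sqrt{V/n}\ge\sqrt{V/n}/q$.

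A client can list $\emptyset$ only if $W_H=n^{-1/2}\sum_ty_t\mathbf 1_H(x_t)\le0$ for all hyperplanes $H$. As $n\to\infty$, the vector $(W_H)$ converges in law to

$$\big(-2\alpha\sqrt V+\sqrt\beta\,g+\sqrt{\alpha-\beta}\,g_H\big)_H,$$

where $g$ and the $g_H$ are independent standard Gaussians. Split according to whether $g<-2\sqrt V$. By (1) and the bound $\Pr(g>t)\ge ce^{-t^2}$, the limiting probability is at most

$$\tfrac12e^{-2V}+\Pr\big(g\le\sqrt{32V/q}\big)^J\le\tfrac12e^{-2V}+\exp\big(-cq^de^{-32V/q}\big).\tag{2}$$

Put $z=V/d\ge1$. Let $q$ be the least power of two that is at least $C_1z/\log(ez)$, where $C_1\ge128$ is a constant. Since $\log(ez)\le4z^{1/4}$ and $d\ge2$,

$$q^de^{-32V/q}\ge(C_1z^{3/4}/4)^d(ez)^{-d/4}\ge(C_1/6)^dz\ge C_1V/6.$$

For large $C_1$, (2) is at most $e^{-2V}<1/(2N)$. Hence, for large $n$, with probability at least $1/2$ no client lists $\emptyset$. The regret is at least $\sqrt{V/n}/(2q)\ge cd\log(eV/d)/\sqrt{nV}$.

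**Part (c).** Let $x$ be uniform on $\{1,2\}$, and take $K$ copies each of $\emptyset,\{1\},\{2\}$. Split the clients into two groups of size at least $N/3$. With $\theta=\zeta/10$, give the groups conditional label means $(\theta,-5\theta)$ and $(-5\theta,\theta)$.

Label laws with means $a,b\in[-1/2,1/2]$ have squared Hellinger distance at most $(a-b)^2/2$, so the heterogeneity is at most $\zeta$. Under $P$ both means are at most $-\theta$, so each singleton has excess loss at least $\theta/2$. Every $P_i$ strictly prefers a singleton to $\emptyset$. For large $n$, therefore, with probability at least $1/2$ nobody lists $\emptyset$. ∎

## C PROOF OF THEOREM 2

**Lemma 5.** *Algorithm 2 produces at most $G$ pieces. Each has one root, at most $120^{dk}$ ancestors at level $k$, and $\rho_S$-diameter at most $3r$. Moreover $\kappa\le C\log(2n)$.*

*Proof.* By (F1), $|T_k|\le(30\cdot4^k/r)^d$. If $r=1$, there is one root and one piece, and $|T_k|\le120^{dk}$. If $r<1$, a piece has at most $8^{dk}$ ancestors at level $k$, and the number of pieces is at most

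$$\sum_{k\ge0}8^{-dk}|T_k|\le2^{-d}G\sum_{k\ge0}2^{-dk}\le G.$$

By maximality, a link from level $k$ has length at most $r_{k-1}$. So the diameter is at most $2\sum_kr_k\le3r$. Finally, $T_k=T$ as soon as $r_k<2/n$. ∎

Let $\lambda^\circ\in T$ have the same pattern on $S$ as $\lambda^\star$. Call its cell the *target cell*.

**Lemma 6.** *For each client $i$ and each $G$, the winner $\tilde\lambda$ of the target cell satisfies*

$$\mathbb EL(\tilde\lambda)-L(\lambda^\star)\le C\Big[\big(\sqrt{d/n}+\zeta\big)G^{-1/(2d)}+\zeta^2+d\log^2(2n)/n\Big].$$

*Proof.* Condition on $S$, and define $U$ as in (F3) with $Q=P_i$. Associate with each link the difference of the failure indicators of its endpoints. At level $k$, the target cell involves at most $120^{dk}$ links, each with second moment at most $2r_{k-1}+U$.

The winner is no worse than $\lambda^\circ$ on $S'$, and the two have the same root. Hence $P_i(A_{\tilde\lambda})-P_i(A_{\lambda^\circ})$ is at most twice the sum, over levels, of the largest deviation of a link on $S'$. By (F5), its conditional expectation is at most

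$$C\sum_{k=1}^\kappa\Big(\sqrt{\frac{(r_{k-1}+U)dk}n}+\frac{dk}n\Big)\le C\Big(\sqrt{\frac{rd}n}+\kappa U+\frac{\kappa^2d}n\Big).\tag{3}$$

In addition, $P_i(A_{\lambda^\circ})-P_i(A_{\lambda^\star})\le U$.

It remains to pass from $P_i$ to $P$. Let $\Delta=\Delta(\tilde\lambda,\lambda^\star)$, so that $P_i(\Delta)\le6r+U$. Write $p,p_i$ for densities with respect to a common measure. Then $|p-p_i|\le2\sqrt{p_i}\,|\sqrt p-\sqrt{p_i}|+(\sqrt p-\sqrt{p_i})^2$. By Cauchy–Schwarz, the loss difference between $\tilde\lambda$ and $\lambda^\star$ changes by at most

$$\int_\Delta|p-p_i|\le2\zeta\sqrt{6r+U}+\zeta^2\le5\zeta\sqrt r+U+2\zeta^2.$$

Add these bounds, average over $S$ using (F3), and use $\sqrt r\le8G^{-1/(2d)}$. ∎

*Proof of Theorem 2.* Put $G_j=\lceil M/8^j\rceil$, and let $j_0$ be the least $j\ge1$ with $G_j=1$. Say that a random nomination *hits at level $j$* if it draws $j$ and selects its client's target cell. Given the data, this has probability $2^{-j}/G_j$, independently across nominations. The pattern of hits is therefore independent of the data.

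Let $j^*$ be the least level below $j_0$ with a hit, and consider the first nomination that hits there. If there is none, set $j^*=j_0$ and consider the first nomination of client 1. By independence, Lemma 6 applies to this nominee conditionally on the hit pattern, with $G=G_{j^*}$.

For $1\le j<j_0$ we have $G_j\le2M/8^j$ and $M-1\ge M/2$. Thus

$$\Pr(j^*>j)\le\Big(1-\frac{4^j}{2M}\Big)^{M-1}\le e^{-4^{j-1}}.$$

It follows that $\mathbb E\,G_{j^*}^{-1/(2d)}\le M^{-1/(2d)}\,\mathbb E3^{j^*}\le CM^{-1/(2d)}$. By (F2), re-evaluation adds at most $C\sqrt{d/(nN)}$. ∎

## D PROOF OF THEOREM 3

It suffices to bound the regret below by each term of $\Phi$ separately. The term $\sqrt{d/(nN)}$ follows from (F7).

### D.1 The term $\zeta^2$

Take a point $x_0$ and two disjoint blocks of $2M$ further points. A configuration predicts $+1$ on exactly one point of each block. This family has VC dimension 2.

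Draw $v_1,v_2$ independently and uniformly from the two blocks. Split the clients into two groups of size at least $N/3$. Group $g$ puts mass $\zeta^2/2$ on $(v_g,+1)$ and the rest on $(x_0,-1)$. The squared Hellinger distance is at most $\|P_i-P\|_1\le\zeta^2$.

A nominee contains the other group's point with probability $1/(2M)$. So with probability at least $1/2$, every nominee has excess loss at least $\zeta^2/6$. This argument holds for all $K$.

### D.2 Hiding a path

Take $d$ complete binary trees of depth $D$, each with $q=2^D$ leaves. The points to be classified are their edges. Edges at the leaves have height 1, so each tree has $2q/2^k$ edges of height $k$.

A configuration $u=(u_1,\dots,u_d)$ selects one leaf per tree and predicts $+1$ on the $d$ root-to-leaf paths. If two edges lie on one path, every path through the lower edge contains the upper one. Hence no two edges of one tree are shattered, and the VC dimension is at most $d$.

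Let $v$ be a uniformly random configuration. Call its edges *path edges*, their siblings *side edges*, and all others *background edges*. Let $k_j(u,v)$ be the height of the side edge at which $u_j$ leaves the path of $v_j$, or 0 if $u_j=v_j$.

**Lemma 7.** *Suppose that random client distributions, drawn jointly with $v$, satisfy the following for some $a>0$ and $\Gamma\ge1$.*

*(i) $L(u)-L(v)\ge a\sum_jk_j(u,v)$ for all $u$.*

*(ii) For each client, the conditional law of its search trials given $v$ is at most $\Gamma^d$ times a probability measure that does not depend on $v$.*

*If $q\ge12\Gamma M^{1/d}$, every nomination rule has average regret at least $ad/2$.*

*Proof.* For fixed $u$, the $k_j$ are independent, with $\Pr(k_j=0)=1/q$ and $\Pr(k_j=k)=2^{k-1}/q$ for $1\le k\le D$. Thus $\mathbb E4^{-k_j}\le3/(2q)$, and Markov's inequality gives $\Pr(\sum_jk_j\le d)\le(6/q)^d$.

By (ii), any one nominee has $\sum_jk_j\le d$ with probability at most $(6\Gamma/q)^d\le1/(2M)$. A union bound and (i) finish the proof. ∎

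Both constructions below penalize the side edges. They also place random penalties on background edges as decoys, which make (ii) hold even for very unlikely samples.

### D.3 The term $\sqrt{d/n}\,M^{-1/(2d)}$

Choose $q\in[48M^{1/d},96M^{1/d})$. If $n<dq$, this term is at most $10d/n\le10\sqrt{d/(nN)}$, which is already covered. So assume $n\ge dq$ and set

$$t_k=\Big(\frac32\Big)^k\frac n{dq},\quad\sigma_k=t_k^{-1/2}\le1,\quad s_k=\frac k{200}\Big(\frac23\Big)^{k/2},\quad\pi_k=\frac{es_k}{1+es_k}.$$

Here $\sum_ks_k<0.122$, so $\prod_k(1+es_k)^2\le2$.

For an edge $x$ of height $k$, define weights $\nu(x,+1)=t_k$ and $\nu(x,-1)=t_ke^{b_x}$, where:

- $b_x=0$ on path edges;
- $b_x=s_k\sigma_k$ on side edges;
- on background edges, independently, $b_x=\sigma_k$ with probability $\pi_k$ and $b_x=0$ otherwise.

The total weight $|\nu|$ lies in $[3n,23n]$. Give every client the distribution $\nu/|\nu|$.

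Predicting $+1$ rather than $-1$ on $x$ costs $t_k(e^{b_x}-1)/|\nu|\ge0$. This cost is zero on path edges and at least $s_k\sqrt{t_k}/(23n)$ on side edges. So (i) holds with $a=1/(4600\sqrt{ndq})$.

For (ii), first consider independent Poisson counts with means $\nu(x,y)$. Fix a height and drop the subscript $k$. The density of $\mathrm{Poi}(te^b)$ relative to $\mathrm{Poi}(t)$ is $f_b(z)=\exp(bz-t(e^b-1))$. Using $e^{s\sigma}-1\ge s\sigma$, $e^\sigma-1\le\sigma+\sigma^2$ and $t\sigma^2=1$, we get

$$f_{s\sigma}(z)\le e^{s\sigma(z-t)}\le\big(ef_\sigma(z)\big)^s\le1+esf_\sigma(z)=(1+es)\big[1-\pi+\pi f_\sigma(z)\big].$$

The last expression also bounds $f_0=1$. The bracket is exactly the density of the negative-label count on a background edge, averaged over $b_x$.

Given $v$, the counts are independent, and each tree has one path edge and one side edge of each height. Their joint law is therefore at most $\prod_k(1+es_k)^{2d}\le2^d$ times the law in which all edges are background edges.

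Given $\nu$, the total count is at least $n$ with probability at least $1/2$, by Chebyshev's inequality. On that event, the first $n$ points in a random order are an i.i.d. sample from $\nu/|\nu|$. Hence (ii) holds with factor $2\cdot2^d$, so we may take $\Gamma=4$. Lemma 7 gives regret at least $c\sqrt{d/(nq)}$, as required.

### D.4 The term $\zeta M^{-1/(2d)}$

Choose $q\in[2^{19}M^{1/d},2^{20}M^{1/d})$. If $2\zeta^2q>1$, this term is at most $C\zeta^2$, which is already covered. So assume $2\zeta^2q\le1$.

At every client, give each edge of height $k$ mass $w_k=(3/2)^k/(Zdq)$, where $Z\in[3/2,6]$ normalizes the total. Set

$$\sigma_k=\frac\zeta{k\sqrt{2dw_k}}\le1,\qquad p_k=\frac1N\Big\lceil\frac N{4k^2}\Big\rceil\le\frac12.$$

At a given client, an edge has label mean $-\sigma_k$ if it is *marked* and $0$ otherwise. Choose marks independently across edges:

- a path edge is never marked;
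- a side edge is marked at a uniformly random set of $p_kN$ clients;
- a background edge is marked at all clients with probability $p_k$, and otherwise at none.

The laws $P_i$ and $P$ differ only on side edges. Two label laws with means in $[-\sigma,0]$ have squared Hellinger distance at most $\sigma^2$. So the squared heterogeneity is at most $d\sum_kw_k\sigma_k^2\le\zeta^2$.

Under $P$, predicting $+1$ has nonnegative cost everywhere and zero cost on path edges. On a side edge it costs

$$w_k\sigma_kp_k\ge\frac{\zeta(3/2)^{k/2}}{4k^3d\sqrt{12q}}\ge\frac{c\zeta k}{d\sqrt q}.$$

Thus (i) holds with $a=c\zeta/(d\sqrt q)$.

Given $v$, the marks of one client are distributed as independent $\mathrm{Bernoulli}(p_k)$ marks on all edges, conditioned on the path edges being unmarked. So (ii) holds with

$$\Gamma=\prod_{k=1}^D(1-p_k)^{-1}\le4^{\sum_kp_k}\le4^{1/2+D/N}=2q^{2/N}.$$

Since $N\ge4$ and $M\le4^N$, we have $\Gamma\le2\cdot2^{10}\cdot16=2^{15}$. Hence $q\ge12\Gamma M^{1/d}$, and Lemma 7 gives regret at least $c\zeta/\sqrt q$. ∎

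## E PROOF OF THEOREM 4

### E.1 The protocol

Client 1 computes the set $W$ of winners of all nonempty cells of *Cells*$(S,G)$. By Lemma 6, the best member of $W$ has expected excess loss at most $C\sqrt{d/n}\,G^{-1/(2d)}+Cd\log^2(2n)/n$.

Let $\ell$ be the least integer with $4^{\ell-1}\ge G^{1/d}$. Client 1 builds a tree on $W$ and sends it to the server. For $k<\ell$, level $k$ is a maximal subset of $W$ with pairwise $\rho_S$-distances exceeding $4^{-k}$. Level $\ell$ is $W$ itself. Each node is linked to a nearest node of the previous level.

There is one root, and links from level $k$ have length at most $4^{1-k}$. By (F1) and the choice of $\ell$, the size of level $k$ is at most

$$\min\{G,(30\cdot4^k)^d\}\le30\cdot4^kG^{1-1/d}.$$

In the second round, the server has the loss difference along each level-$k$ link evaluated on the hold-out trials of $N_k=\min\{N,\ell^34^{\ell-k}\}$ clients. It outputs the leaf with the smallest sum of estimated differences from the root.

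The number of evaluations is at most $30\ell^44^\ell G^{1-1/d}\le480\ell^4G$. Each requires two configuration names and an integer in $[-n,n]$. This gives the stated bit count.

Condition on the search trials of client 1, and let $U$ be as in Lemma 6. By (F5), the expected largest error of a path sum is at most

$$C\sum_{k=1}^\ell\Big(\sqrt{\frac{(4^{-k}+U)dk}{nN_k}}+\frac{dk}n\Big)\le C\Big(\sqrt{\frac d{nN}}+2^{-\ell}\sqrt{\frac dn}+\ell U+\frac{\ell^2d}n\Big).$$

Selection loses at most twice this error. Now use (F3) and $\ell\le C\log(2n)$. The assumptions give $d\log^2(2n)/n\le\sqrt{d/(nN)}\le\sqrt{d/n}\,G^{-1/(2d)}$, which proves (a).

### E.2 The lower bound

**The instances.** Put $m=2n$, $R=e^{2d}$ and $\delta=d/(20\sqrt V)$. Use the hyperplanes $H_1,\dots,H_J$, with $q$ the least power of two such that $q^d\ge25R^{10}B$. Then $q\le CB^{1/d}$ and $J\le C^dB$. The assumption on $n$ ensures

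$$m\ge4Jq\delta^2,\qquad m\ge3J\log(10NJ).\tag{4}$$

With $\gamma=\alpha-\sqrt{\alpha^2-\beta}$, the functions $\phi_j=(\mathbf 1_{H_j}-\gamma)/\sqrt{\alpha-\beta}$ are orthonormal under the uniform measure. They satisfy $|\phi_j|\le\sqrt{2q}$.

In instance $j$, let $x$ be uniform and $\Pr(y\mid x)\propto e^{yu_j(x)}$, where $u_j=\delta\phi_j/\sqrt m$. By (4), $|u_j|\le1$. Since $\tanh'\ge0.4$ on $[-1,1]$, every hyperplane other than $H_j$ has excess loss at least

$$0.4\,\delta\sqrt{(\alpha-\beta)/m}\ge c\,\frac d{\sqrt{nV}}\,B^{-1/(2d)}.$$

It suffices to show that, for uniform $j$, the protocol outputs $H_j$ with probability at most $1/2$.

Condition on all randomness of the protocol and on all unlabeled points, whose law does not depend on $j$. By (4) and a Chernoff bound, with probability at least $0.9$ no point occurs more than $2m/J$ times at any client. Assume this. For a fixed client, regard $u_j$ as the vector of its values on that client's points. Orthonormality gives

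$$\Big\|\sum_ja_ju_j\Big\|^2\le2\delta^2\|a\|^2\quad\text{for all }a\in\mathbb R^J.\tag{5}$$

Write $\Pr_0$ and $\mathbb E_0$ for uniformly random labels. In instance $j$, the client's labels have density proportional to $e^{\langle u_j,y\rangle}$, with normalizer at least 1.

**Truncation.** Choose a function $\chi$ that is the identity on $[-d,d]$, with $|\chi|\le2d$, $|\chi'|\le1$ and $\chi'$ 1-Lipschitz. Put $\psi=e^\chi$. Then $1/R\le\psi\le R$, $|\psi'|\le R$, and $\psi'$ is $2R$-Lipschitz. In the *modified instance* $j$, each client's label density is proportional to $\psi_j(y)=\psi(\langle u_j,y\rangle)$.

Under either instance $j$ or uniform labels, $\langle u_j,y\rangle$ has mean in $[0,2\delta^2]\subseteq[0,d/2]$. By (5) and Hoeffding's inequality, it leaves $[-d,d]$ with probability at most $2e^{-d^2/(16\delta^2)}=2e^{-25V}$. The modification therefore changes the joint law of all labels by at most $2N(1+R)e^{-25V}<0.1$ in total variation.

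**What one message reveals.** Let $F=\sum_ja_j\psi_j$. Taylor's theorem gives

$$|F(y)-F(y^t)|\le2\Big|\sum_ja_j\psi'(\langle u_j,y\rangle)u_{jt}\Big|+4R\sum_j|a_j|u_{jt}^2.$$

By (4) and (5), $\sum_{j,t}u_{jt}^4\le4Jq\delta^4/m\le\delta^2$. So, by (5) and Cauchy–Schwarz, the Euclidean norm over $t$ of the right side is at most $7\delta R\|a\|\le R^2\|a\|$. Then (F6) yields $\log\mathbb E_0e^{F-\mathbb E_0F}\le R^4\|a\|^2/4$.

For a nonempty set $E$ of label vectors, put $s_j=\mathbb E_0[\psi_j\mid E]-\mathbb E_0\psi_j$. Jensen's inequality gives $\langle a,s\rangle\le\log(1/\Pr_0(E))+R^4\|a\|^2/4$. Taking $a=2s/R^4$, we obtain

$$\|s\|^2\le R^4\log\big(1/\Pr\nolimits_0(E)\big).\tag{6}$$

**What the transcript reveals.** The label vectors that produce a given transcript form a product set $E_1\times\dots\times E_N$. Add the client index $i$ to the notation above. The likelihood ratio of the transcript under modified instance $j$, relative to uniform labels, is $\prod_ig_{ij}$, where

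$$g_{ij}=\frac{\mathbb E_0[\psi_{ij}\mid E_i]}{\mathbb E_0\psi_{ij}}.$$

We have $g_{ij}\ge R^{-2}$ and $|g_{ij}-1|\le R|s_{ij}|$. Averaging over the transcript gives $\mathbb E_0g_{ij}=1$.

Let $\mathrm{KL}_j$ be the relative entropy of the transcript law under uniform labels with respect to its law under modified instance $j$. Since $g-1-\log g\le R^4(g-1)^2/2$ for $g\ge R^{-2}$, inequality (6) gives

$$\sum_j\mathrm{KL}_j=\sum_{i,j}\mathbb E_0[g_{ij}-1-\log g_{ij}]\le\frac{R^{10}}2\,\mathbb E_0\sum_i\log\frac1{\Pr_0(E_i)}\le\frac{R^{10}B}2.$$

The last step holds because the expectation is the entropy of the transcript.

By the inequalities of Pinsker and Jensen, the total variation distance between these transcript laws, averaged over $j$, is at most $\sqrt{R^{10}B/(4J)}\le0.1$. Under uniform labels, the average probability of outputting $H_j$ is $1/J$. Adding the errors from truncation and from conditioning on the points, the success probability is at most $1/J+0.3<1/2$. ∎
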